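\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dimE}{dim_{\mathcal{E}}}
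\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Model-Based Reinforcement Learning\\ with Two-Scale Value-Targeted Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider regret minimization in episodic reinforcement learning when the transition kernel lies in a known, possibly nonparametric, family. \citet{ayoub} bounded the regret by the eluder dimension and the metric entropy of an associated function class, both taken at one scale. We determine, up to logarithmic factors, the best bound that these two quantities can give, however each of them grows as the scale shrinks. Over $K$ episodes of length $H$, with $T=KH$, our algorithm has regret
\[
\tilde O\Big(H\sqrt{K\,d(\epsilon)\log N(\alpha)}+\big(\epsilon+\alpha\sqrt{d(\epsilon)}\,\big)T\Big),
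\]
where $d(\epsilon)$ is the eluder dimension at scale $\epsilon$ and $N(\alpha)$ is the covering number at scale $\alpha$. A matching lower bound shows that the entropy has to be measured at the finer scale $\epsilon/\sqrt{d(\epsilon)}$, even when the family contains the true model. If $d(\epsilon)$ grows like $\epsilon^{-p}$ and $\log N(\alpha)$ like $\alpha^{-q}$, where one may assume $q\le p$, the minimax regret is $\tilde\Theta\big(HK^{1-2/((2+p)(2+q))}\big)$. This is sublinear for every $p$, while the bound of Ayoub et al.\ is vacuous for $p\ge1$.
\end{abstract}

\section{Introduction}
A reinforcement learning (RL) agent in a large state space must generalize from the few transitions it has seen. A model-based agent does so by assuming that the dynamics belong to a known family $\cP$. A basic task of the theory is to say how the richness of $\cP$ limits the speed of learning.

\citet{ayoub} gave a general answer through value-targeted regression, which scores a model by how well it predicts the value of the next state. Let $\cF$ be the class of these value predictions. Let $d(\alpha)$ and $N(\alpha)$ be its eluder dimension and its covering number at scale $\alpha$. Their main theorem bounds the regret over $K$ episodes of length $H$, or $T=KH$ steps, by
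\begin{equation}\label{eq:old}
\tilde O\Big(\sqrt{H^3K\,d(\alpha)\log N(\alpha)}+T\sqrt{\alpha H\,d(\alpha)}\Big).
\end{equation}
Later work improved the dependence on $H$, using other complexity measures \citep{zhougu,huang,wang}. These results are designed for parametric families, where the complexity grows like $\log(1/\alpha)$ and the scale can be made tiny at little cost. For nonparametric families the scale decides the rate. For example, \eqref{eq:old} gives nothing once $d(\alpha)$ grows like $1/\alpha$. We therefore ask:
\begin{center}
\emph{At which scales do eluder dimension and entropy govern the regret, and what rate results?}
\end{center}

A natural guess is that per-step regret $\epsilon$ is reached after about $d(\epsilon)\log N(\epsilon)/\epsilon^2$ episodes. We show that this guess is false. Up to logarithmic factors, the worst-case number of episodes is
\begin{equation}\label{eq:answer}
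\frac{d(\epsilon)\,\log N\big(\epsilon/\sqrt{d(\epsilon)}\,\big)}{\epsilon^2}.
\end{equation}

The result has two halves. {\em (i)} An optimistic algorithm attains \eqref{eq:answer}. Its guarantee is stated for the same class $\cF$ as \eqref{eq:old} and improves both terms of that bound. It also adapts to the variance of the returns, tolerates misspecification, and needs only a sequential cover of $\cF$. {\em (ii)} No algorithm does better, for any prescribed growth of the two complexity measures. The hard families write the identity of the best action into the parities of small perturbations. These parities separate the models, which keeps the eluder dimension small, but they cannot be read from noisy data. The construction works already for $H=3$, where the problem is a contextual bandit.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:results} states the upper bound, its specialization to linear mixtures, the lower bound and the minimax rate. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

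\section{Problem Formulation}\label{sec:model}
An episodic MDP consists of a state space $\cS$, an action space $\cA$, a transition kernel $P$, a reward function $r\ge0$, a horizon $H$ and an initial state $s_\circ$. Only $P$ is unknown. The total reward of an episode is at most $H$, as is the case when $r\le1$. Dividing by $H$ gives the unit-total-reward convention of the horizon-free literature. As is customary, we suppress measurability conditions and assume that the maxima used in planning are attained.

For a kernel $P'$, the optimal values are given by $V^*_{P',H+1}=0$ and
\[
V^*_{P',h}(s)=\max_a\big\{r(s,a)+\ip{P'(\cdot|s,a),V^*_{P',h+1}}\big\},
\]
where $\ip{\mu,v}=\int v\,d\mu$. Let $\pi_k$ be the policy of episode $k$, let $V_1^{\pi_k}$ be its value under $P$, and let $G_k$ be the total reward it collects. We write $\E_k$ and $\Var_k$ for expectation and variance given everything before episode $k$. The pseudo-regret and the total variance are
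\[
R_K=\sum_{k=1}^K\big(V^*_{P,1}(s_\circ)-V_1^{\pi_k}(s_\circ)\big),
\qquad
\sV_K=\sum_{k=1}^K\Var_k(G_k)\le H^2K.
\]

The agent is given a family of kernels $\cP$. Following \citet{ayoub}, put
\begin{gather*}
\cV=\{V^*_{P',h}:P'\in\cP,\ h\in[H+1]\},\qquad \cX=\cS\times\cA\times\cV,\\
f_{P'}(s,a,v)=\ip{P'(\cdot|s,a),v},\qquad \cF=\{f_{P'}:P'\in\cP\}.
\end{gather*}
Members of $\cP$ may be signed kernels, provided that all functions in $\cV$ and $\cF$ take values in $[0,H]$. This is automatic for probability kernels when $r\le1$.

\begin{assumption}[Model Family with Accuracy $\alpha$]\label{ass}
Some $P^\circ\in\cP$ satisfies $\sup_{x\in\cX}|f_{P^\circ}(x)-f_P(x)|\le\alpha$.
\end{assumption}
If $P\in\cP$, the assumption holds for every $\alpha$. Our lower bound uses only this well-specified case. The next example allows infinitely many basis models.

\begin{definition}[Linear Mixture Models]\label{def:lin}
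Let $P_1,P_2,\dots$ be signed kernels and let $\Theta$ be a subset of the unit ball of $\ell_2$. Put $\cP=\{\sum_i\theta_iP_i:\theta\in\Theta\}$ and $\phi(x)=(f_{P_i}(x))_{i\ge1}$, so that $\cF$ consists of the maps $\ip{\theta,\phi(\cdot)}$. We require $\|\phi(x)\|_2\le H$ on $\cX$, and we write $\rho_n=\sup_{x\in\cX}\big(\sum_{i>n}\phi_i(x)^2\big)^{1/2}$.
\end{definition}

\section{Upper Confidence RL with Two-Scale Value-Targeted Regression}\label{sec:alg}
Algorithm~\ref{alg} keeps the optimistic planner of UCRL-VTR \citep{ayoub} and changes its confidence sets. It uses covers in the sequential sense of \citet{rst}.

\begin{definition}[Sequential cover]
A finite set $\cG$ of real functions of finite sequences in $\cX$ is a sequential $\alpha$-cover of $\cF$ if, for all $f\in\cF$ and $x_1,\dots,x_T\in\cX$, some $g\in\cG$ has $|g(x_1,\dots,x_t)-f(x_t)|\le\alpha$ for every $t\le T$. The least size of such a cover is $\cN_T(\cF,\alpha)$.
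\end{definition}
Clearly $\cN_T(\cF,\alpha)\le\cN_\infty(\cF,\alpha)$, where the latter is the covering number in the supremum norm. Fix $\alpha\in(0,1]$, $\delta\in(0,1)$ and a sequential $\alpha$-cover $\cG$ of size $N=\cN_T(\cF,\alpha)$. Put
\begin{equation}\label{eq:ell}
\iota=\log_2(4T/\alpha),\qquad \ell=\log(4N^2\iota^2/\delta).
\end{equation}
We use two grids, each with at most $\iota$ elements:
\[
\cU=\{H2^{-i}:i\ge1,\ H2^{-i}\ge\alpha\},\qquad \cK=\{2^i:0\le i\le\lceil\log_2T\rceil\}.
\]

\begin{algorithm}[t]
\caption{UCRL with two-scale value-targeted regression}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\cP$, $K$, $\alpha$, $\delta$ and the cover $\cG$. Set $B_1=\cP$.
\FOR{$k=1,\dots,K$}
\STATE Choose $P_k\in\argmax_{P'\in B_k}V^*_{P',1}(s_\circ)$ and set $V_{h,k}=V^*_{P_k,h}$.
\STATE Run the greedy policy $\pi_k$ of $P_k$ and observe $s_1^k,a_1^k,\dots,s_{H+1}^k$.
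\STATE Sort the recorded steps into levels (Section~\ref{sec:plan}).
\STATE For every $(u,\kappa)\in\cU\times\cK$, compute the weights \eqref{eq:weights} of the new steps of level $u$.
\STATE Form $B_{k+1}$ by \eqref{eq:conf}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Optimistic Planning and Widths}\label{sec:plan}
Stage $h$ of episode $k$ is step $t=(k-1)H+h$. Its regression input, target and squared residual are
\[
X_t=(s_h^k,a_h^k,V_{h+1,k}),\qquad Y_t=V_{h+1,k}(s_{h+1}^k),\qquad z_t=(Y_t-f_{P_k}(X_t))^2 .
\]
Let $I_t$ be the smallest closed interval containing $\{f_{P'}(X_t):P'\in B_k\}$. Its length $w_t$ is the \emph{width} of the step. For $g\in\cG$, let $g_t$ be the point of $I_t$ nearest to $g(X_1,\dots,X_t)$.

A step is \emph{recorded} if the widths of the earlier steps of its episode sum to less than $H$. Let $W_k$ and $Z_k$ be the sums of $w_t$ and of $z_t$ over the recorded steps of episode $k$. Then
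\begin{equation}\label{eq:W}
W_k\le2H,\qquad\text{and}\qquad W_k\ge H\ \text{ if some step of episode $k$ is not recorded.}
\end{equation}
For $u\in\cU$, the \emph{level} $\cT_u$ is the set of recorded steps with $u<w_t\le2u$.

\subsection{Calibrated Regression for Confidence Set Construction}\label{sec:conf}
We run one weighted regression for each pair $(u,\kappa)\in\cU\times\cK$, on the steps of $\cT_u$. We omit the pair from the notation. Put $\nu=\kappa Hu$.

Ideally, we would drop the steps whose noise variance exceeds $\nu$. These variances are unknown, and $\cF$ need not describe them. We therefore choose the weights by a multiplicative rule. Start from $\lambda_0=1$ and $\lambda(g,g')=N^{-2}$ for $g,g'\in\cG$. At each $t\in\cT_u$, in order, set
\begin{equation}\label{eq:weights}
c_t(g,g')=\frac{(g_t-g'_t)^2}{4u^2},\qquad
\omega_t=\frac{\lambda_0}{\lambda_0+\sum_{g,g'}\lambda(g,g')c_t(g,g')},\qquad
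\xi_t=\frac{z_t-\nu}{2(H^2+\nu)} .
\end{equation}
Then multiply each $\lambda(g,g')$ by $1+\omega_tc_t(g,g')\xi_t$, and multiply $\lambda_0$ by $1-(1-\omega_t)\xi_t$. A step thus gets little weight if it separates pairs whose past comparisons were noisy. Note that $\omega_t$ does not depend on $Y_t$.

After episode $k$, write $\|y\|_k^2=\sum_{t\in\cT_u,\,t\le kH}\omega_ty_t^2$ and $\Omega_k=\sum_{t\in\cT_u,\,t\le kH}\omega_t$. Inside this norm, $f\in\cF$ stands for the sequence $(f(X_t))_t$ and $g\in\cG$ stands for $(g_t)_t$. Define
\begin{equation}\label{eq:conf}
\begin{gathered}
\hat g^k\in\argmin_{g\in\cG}\|g-Y\|_k^2,\qquad \beta_k=1000\,\nu\ell+66\,\alpha^2\Omega_k,\\
B_{k+1}=\big\{P'\in B_k:\ \|f_{P'}-\hat g^k\|_k^2\le\beta_k\ \text{ for all }(u,\kappa)\in\cU\times\cK\big\}.
\end{gathered}
\end{equation}
If this set is empty, we keep $B_{k+1}=B_k$. Since the center is fitted over the cover, the discretization enters the radius through $\alpha^2$. In UCRL-VTR it enters through $\alpha H$.

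\subsection{Implementation}
The algorithm needs to know neither the eluder dimension nor the variances. It does enumerate pairs of cover elements and plan optimistically over $B_k$. Our claims concern statistical efficiency only.

\section{Theoretical Analysis}\label{sec:results}
A point $x\in\cX$ is \emph{$u$-independent} of $x_1,\dots,x_t$ if some $f,f'\in\cF$ satisfy both $\sum_{s\le t}(f-f')^2(x_s)\le u^2$ and $(f-f')(x)>u$. A sequence is $u$-independent if each term after the first is $u$-independent of its predecessors.

\begin{definition}[Eluder dimension, \citealp{rvr}]
$\dimE(\cF,\epsilon)$ is the largest length of a sequence that is $u$-independent for some $u\ge\epsilon$.
\end{definition}

Throughout, $C$ is a universal constant whose value may change, and $\tilde O$ hides logarithmic factors.

\begin{theorem}[Regret of Algorithm~\ref{alg}]\label{thm:upper}
Let Assumption~\ref{ass} hold, and let $\iota,\ell$ be given by \eqref{eq:ell}. With probability at least $1-\delta$, simultaneously for all $\epsilon>0$,
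\[
R_K\le C\Big(\sqrt{d\,\ell\,\iota\,\sV_K}+H\,d\,\ell\,\iota+\big(\epsilon+\alpha\sqrt d\,\big)T\Big),
\qquad\text{where } d=\dimE(\cF,\epsilon).
\]
\end{theorem}

Since $\sV_K\le H^2K$, $R_K\le HK$ and $\min(K,x)\le\sqrt{Kx}$, it follows that
\begin{equation}\label{eq:worst}
R_K\le C\Big(H\sqrt{d\,\ell\,\iota\,K}+\big(\epsilon+\alpha\sqrt d\,\big)T\Big).
\end{equation}
Already for $\epsilon=\alpha$, this improves the first term of \eqref{eq:old} by a factor $\sqrt H$ and the second by a factor $\sqrt{H/\alpha}$, up to logarithms. The balanced choice is $\alpha=\epsilon/\sqrt d$.

\begin{corollary}[Regret for Linear Mixture Models]\label{cor:lin}
Let $\cP$ be as in Definition~\ref{def:lin} and let $P\in\cP$. For every $n\ge1$ there is a choice of $\alpha$ such that, with probability at least $1-\delta$,
\[
R_K=\tilde O\big(nH\sqrt K+\rho_nT\big).
\]
\end{corollary}
With $n$ basis models, this recovers the optimal rate of \citet{zhougu}. With infinitely many and $\rho_n\le n^{-1/p}$, it gives $\tilde O(HK^{1-1/(2p+2)})$ for every $p>0$.

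One might suspect that the term $\alpha\sqrt d\,T$ is an artifact of discretization. The next theorem shows that it is not.

\begin{theorem}[Regret Lower Bound]\label{thm:lower}
Let $H\ge3$, $K\ge1$, $\epsilon\in(0,1]$ and $\gamma\in(0,\epsilon/2]$, and put $m=\lceil K\gamma^2\rceil$. There are finite $\cS$ and $\cA$, rewards in $\{0,1\}$, and a finite family $\cP$ of probability kernels with the following properties.
\begin{enumerate}
\item[(a)] For $u\ge\epsilon$: $\dimE(\cF,u)=\cN_\infty(\cF,u)=1$.
\item[(b)] For $u\ge\gamma$: $\dimE(\cF,u)\le C(\epsilon/\gamma)^2\log^3T$ and $\cN_\infty(\cF,u)\le6T$.
\item[(c)] For $u>0$: $\dimE(\cF,u)\le C\big((\epsilon/\gamma)^2+m\big)\log^7T$ and $\log\cN_\infty(\cF,u)\le Cm\log^2T$.
\item[(d)] Every algorithm has $\E R_K\ge\epsilon T/648$ for some $P\in\cP$.
\end{enumerate}
\end{theorem}

Take $H=3$, $\epsilon=1$ and an arbitrarily small constant $\gamma$. At all scales above $\gamma$, the eluder dimension and the entropy are $O(\log^3K)$, and yet the regret is linear in $K$. So even a constant accuracy cannot be guaranteed after a number of episodes that is polynomial in the two measures at scale $\gamma$.

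We now combine the two bounds. Let $\sd,\se:(0,\infty)\to[1,\infty)$ be any nonincreasing functions. Put $L=C_0\log^7T$ for a sufficiently large universal constant $C_0$. Call a problem $(\cS,\cA,r,s_\circ,\cP)$ of horizon $H$ \emph{admissible} if
\[
\dimE(\cF,u)\le L\,\sd(u)\quad\text{and}\quad\log\cN_\infty(\cF,u)\le L\,\se(u)\qquad\text{for all }u>0 .
\]
Let $R_K^*(\sd,\se)$ be the supremum, over admissible problems, of $\inf_{\text{algorithms}}\sup_{P\in\cP}\E R_K$.

\begin{theorem}[Minimax Regret]\label{thm:minimax}
Let $H\ge3$ and $K\ge1$. Put $\bar\se=\min(\sd,\se)$ and
\[
\epsilon_K=\sup\Big\{\epsilon\in(0,1]:\ K\epsilon^2\le\sd(\epsilon)\;\bar\se\big(\epsilon/\sqrt{\sd(\epsilon)}\,\big)\Big\}.
\]
Then
\[
\epsilon_KT/648\ \le\ R_K^*(\sd,\se)\ \le\ C\,\epsilon_KT\log^8T .
\]
In particular, if $\sd(u)=\max(1,u^{-p})$ and $\se(u)=\max(1,u^{-q})$ with $p,q\ge0$, then
\[
R_K^*(\sd,\se)=\tilde\Theta\Big(H\,K^{\,1-\frac{2}{(2+p)(2+\min(p,q))}}\Big).
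\]
\end{theorem}

For $q\le p<1$, the best choice of $\alpha$ in \eqref{eq:old} gives $H^{3/2}K^{1-(1-p)/(2+2q)}$. This has a worse power of $H$, and for $p>0$ also a worse power of $K$. For $p=q=1$, the bound \eqref{eq:old} is vacuous, the one-scale guess predicts $HK^{3/4}$, and the true rate is $HK^{7/9}$.

Theorem~\ref{thm:minimax} concerns the hardest family with a given complexity, and it prescribes that complexity up to the factor $L$. A particular family can be easier.

\section{Related Work}\label{sec:related}
The eluder dimension is due to \citet{rvr}, and \citet{ovr} brought it to model-based RL. The class $\cF$, value-targeted regression and the planner come from \citet{ayoub}, whose Theorem~1 is the result improved here. For linear mixtures with finitely many components, \citet{zhougu} obtained the optimal rate up to logarithms, and \citet{zhao} made it variance-dependent.

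For general families, the closest results are those of \citet{huang} and \citet{wang}. Both prove variance-dependent bounds whose dependence on the horizon matches that of Theorem~\ref{thm:upper} up to logarithms. \citet{huang} estimate higher moments of the values. Their function class is accordingly defined over all bounded value functions, and they use a generalized, weighted eluder dimension. Unlike ours, their algorithm is efficient given a regression oracle. \citet{wang} use maximum likelihood, with a Hellinger eluder dimension and a bracketing number of the kernels themselves. Both papers measure complexity at scales much finer than the target accuracy, and neither determines the rate for nonparametric families.

For bandits, \citet{grant} separated the scale of the eluder dimension from that of the cover, in a Bayesian regret bound. Their confidence radius is linear in $\alpha$, and for $p=q=1$ they obtain the exponent $5/6$, compared with $7/9$ here. \citet{fr} give nonparametric rates for contextual bandits with few actions, where the eluder dimension is not needed.

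It is known that a misspecification error can be amplified by $\sqrt d$ in linear models \citep{du,lsw}, and \citet{liyang} analyze value-targeted regression under misspecification. Since a cover is a misspecified class, these works suggest an upper bound with a term like $\alpha\sqrt d\,T$. Their lower bounds do not imply ours, because the true functions in those examples form a class of exponentially large eluder dimension. To our knowledge, the necessity of the finer scale for well-specified classes and the rate in Theorem~\ref{thm:minimax} are new, even for contextual bandits.

Several of our tools are borrowed. Grouping steps by their width goes back to \citet{auer}, and it has been used for unknown variances by \citet{zhao}. For general classes with unknown variances, \citet{jia} and \citet{pacchiano} obtain bounds that are linear in $d$. The weights \eqref{eq:weights} avoid this loss. They combine the update of \citet{prod} with the idea behind defensive forecasting \citep{vovk} and online multicalibration \citep{gupta}. The cover in Corollary~\ref{cor:lin} is the mistake-bound construction of \citet{zhang}, and a corresponding exponent of $K$ is known for kernel bandits \citep{whitehouse}. Lemma~\ref{lem:entropy} is a real-valued analogue of relations between eluder dimension and cardinality known for binary classes \citep{hanneke}. The lower bound uses the classical device of priors with matching moments \citep{lepski}.

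\section{Conclusions}\label{sec:conc}
We determined, up to logarithms, the worst-case regret of model-based RL in terms of eluder dimension and metric entropy. The eluder dimension acts at the target accuracy. The entropy acts at a scale that is finer by the square root of the eluder dimension. Our hard families are not convex, and we leave open whether convexity permits a better rate. We also leave open whether an oracle-efficient algorithm can attain the optimal rate.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
We first bound the regret and the noise of an episode by its widths. We then show that the confidence sets retain $P^\circ$, and finally we bound the widths by the noise.

\subsection{Preliminaries}
For a step $t$ of episode $k$, put
\[
\eta_t=Y_t-f_P(X_t),\qquad e_t=f_{P_k}(X_t)-f_P(X_t).
\]
The $\eta_t$ are martingale differences, and $e_t$ is determined before the transition of step $t$. Both are at most $H$ in absolute value, and $z_t=(\eta_t-e_t)^2$. If $P^\circ\in B_k$, then
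\begin{equation}\label{eq:e}
|e_t|\le w_t+\alpha .
\end{equation}
Put $\Gamma_k=2W_k+\alpha H$. By \eqref{eq:W}, $\Gamma_k\le5H$.

\begin{lemma}\label{lem:episode}
If $P^\circ\in B_k$, then
\begin{enumerate}
\item[(i)] $V^*_{P,1}(s_\circ)-V_1^{\pi_k}(s_\circ)\le2\,\E_k\Gamma_k$;
\item[(ii)] $\E_kZ_k\le2\Var_k(G_k)+11H\,\E_k\Gamma_k$;
\item[(iii)] $\E_k\exp\big(Z_k/(58H^2)\big)\le\exp\big(\E_kZ_k/(29H^2)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Index the steps of the episode by $h$, drop the superscript $k$, and write $r_h=r(s_h,a_h)$. The recorded steps are $1,\dots,\tau$, where $\tau$ is a stopping time. Let $M=\sum_{h\le\tau}\eta_h$, so that $\E_kM=0$. Since $\pi_k$ is greedy for $P_k$,
\[
V_{h,k}(s_h)=r_h+V_{h+1,k}(s_{h+1})-\eta_h+e_h .
\]
Summing over $h\le\tau$ gives
\begin{equation}\label{eq:telescope}
M=\sum_{h\le\tau}r_h+V_{\tau+1,k}(s_{\tau+1})-V_{1,k}(s_\circ)+\sum_{h\le\tau}e_h .
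\end{equation}
By \eqref{eq:e}, $\sum_{h\le\tau}|e_h|\le W_k+\alpha H\le3H$. Hence $|M|\le5H$. Put
\[
U=M-G_k+V_{1,k}(s_\circ)=\sum_{h\le\tau}e_h+\Big(V_{\tau+1,k}(s_{\tau+1})-\sum_{h>\tau}r_h\Big).
\]
The bracket vanishes if $\tau=H$. Otherwise its absolute value is at most $H\le W_k$, by \eqref{eq:W}. Thus $|U|\le\Gamma_k$.

(i) Since $P$ is a probability kernel and $V^*_{P^\circ,h+1}\in\cV$, Assumption~\ref{ass} gives
\[
\sup_s\,(V^*_{P,h}-V^*_{P^\circ,h})(s)\le\sup_s\,(V^*_{P,h+1}-V^*_{P^\circ,h+1})(s)+\alpha .
\]
By induction and optimism, $V^*_{P,1}(s_\circ)\le V_{1,k}(s_\circ)+\alpha H$. Also $V_{1,k}(s_\circ)-V_1^{\pi_k}(s_\circ)=\E_kU\le\E_k\Gamma_k$. The claim follows because $\alpha H\le\Gamma_k$.

(ii) We have $M=(G_k-\E_kG_k)+(U-\E_kU)$, so
\[
\E_kM^2\le2\Var_k(G_k)+2\,\E_kU^2\le2\Var_k(G_k)+10H\,\E_k\Gamma_k .
\]
By orthogonality, $\E_kZ_k=\E_kM^2+\E_k\sum_{h\le\tau}e_h^2$. The last sum is at most $H\Gamma_k$.

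(iii) This is the standard argument for Khasminskii's lemma. Set $z_h=0$ for $h>\tau$, and condition on the history through the transition of stage $h$. The conditional mean of $\sum_{h<i\le\tau}\eta_i^2$ is the conditional variance of $M$, which is at most $25H^2$. Hence the conditional mean of $\sum_{i\ge h}z_i$ is at most $H^2+25H^2+3H^2=29H^2=:c$. Now
\[
Z_k^n\le n!\sum_{h_1\le\dots\le h_n}z_{h_1}\cdots z_{h_n}.
\]
Summing out $h_n,\dots,h_2$ in turn gives $\E_kZ_k^n\le n!\,c^{n-1}\E_kZ_k$. Therefore $\E_k\exp(Z_k/(2c))\le1+\E_kZ_k/c$.
\end{proof}

\subsection{The regression weights}
For every pair $(u,\kappa)$ we have $u\le H/2$ and $\kappa\ge1$. Hence
\begin{equation}\label{eq:nu}
Hu\le\nu,\qquad u^2\le\nu/2 .
\end{equation}
The next lemma holds for every realization of the data.

\begin{lemma}\label{lem:weights}
Fix $(u,\kappa)$ and $k$, and let sums range over $t\in\cT_u$ with $t\le kH$. For all $g,g'\in\cG$,
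\begin{align}
\sum_t\omega_t(g_t-g_t')^2z_t&\le3\nu\|g-g'\|_k^2+24\nu^2\ell,\label{eq:cal1}\\
u\sum_t(1-\omega_t)&\le\frac{3}{\kappa H}\sum_tz_t+5H.\label{eq:cal2}
\end{align}
\end{lemma}
\begin{proof}
We have $c_t(g,g')\in[0,1]$ and $|\xi_t|\le1/2$, so all the $\lambda$'s stay positive. At step $t$ their total changes by
\[
\xi_t\Big(\omega_t\sum_{g,g'}\lambda(g,g')c_t(g,g')-(1-\omega_t)\lambda_0\Big)=0 .
\]
The total is therefore always $2$. Since no single $\lambda$ exceeds the total,
\[
\sum_t\log\big(1+\omega_tc_t(g,g')\xi_t\big)\le\log(2N^2)\le\ell,\qquad
\sum_t\log\big(1-(1-\omega_t)\xi_t\big)\le\log2 .
\]
For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2\ge x-|x|/2$. Using $|z_t-\nu|\le z_t+\nu$, we get for $a\in[0,1]$ that
\[
\log(1+a\xi_t)\ge\frac{a(z_t-3\nu)}{4(H^2+\nu)},\qquad
\log(1-a\xi_t)\ge\frac{a(\nu-3z_t)}{4(H^2+\nu)} .
\]
The first inequality gives $\sum_t\omega_t(g_t-g'_t)^2(z_t-3\nu)\le16u^2(H^2+\nu)\ell$. By \eqref{eq:nu}, this is at most $24\nu^2\ell$, which proves \eqref{eq:cal1}. The second gives $\nu\sum_t(1-\omega_t)\le3\sum_tz_t+3(H^2+\nu)$. Multiplying by $u/\nu=1/(\kappa H)$ proves \eqref{eq:cal2}.
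\end{proof}

\subsection{The confidence sets of Algorithm~\ref{alg}}
\begin{lemma}\label{lem:conf}
With probability at least $1-\delta/4$, the set displayed in \eqref{eq:conf} contains $P^\circ$ for every $k$.
\end{lemma}
\begin{proof}
Fix $(u,\kappa)$ and $g,g'\in\cG$. Put $x_t=\omega_t(g_t-g'_t)\eta_t/(120\nu)$ for $t\in\cT_u$, and $x_t=0$ otherwise. Membership in $\cT_u$, the weight and the clipped predictions are all determined before the transition of step $t$. So the $x_t$ are martingale differences, and $|x_t|\le1/60$ by \eqref{eq:nu}.

Apply Ville's inequality to the nonnegative martingale $\prod_t(1+x_t)$ and use $\log(1+x)\ge x-x^2$. Except with probability $e^{-\ell}$, for all $k$,
\begin{equation}\label{eq:ville}
\sum_t\omega_t(g_t-g'_t)\eta_t\le\frac1{120\nu}\sum_t\omega_t(g_t-g'_t)^2\eta_t^2+120\nu\ell .
\end{equation}
Here the sums range over $t\in\cT_u$ with $t\le kH$, and we used $\omega_t^2\le\omega_t$. There are at most $N^2\iota^2$ choices of $(u,\kappa,g,g')$, so \eqref{eq:ville} holds for all of them with probability at least $1-\delta/4$.

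On this event we argue by induction on $k$. Suppose that $P^\circ\in B_k$, so that $P^\circ$ also lies in all earlier sets. Let $g^\circ\in\cG$ approximate $f_{P^\circ}$ along the realized sequence $X_1,\dots,X_T$. For $t\le kH$ we have $f_{P^\circ}(X_t)\in I_t$, so clipping does not increase the error. Thus
\[
|g^\circ_t-f_{P^\circ}(X_t)|\le\alpha,\qquad |g^\circ_t-f_P(X_t)|\le2\alpha .
\]
Fix $(u,\kappa)$, and put $D_t=\hat g^k_t-g^\circ_t$ and $S=\|D\|_k^2$. Expanding $\|\hat g^k-Y\|_k^2\le\|g^\circ-Y\|_k^2$ gives
\begin{equation}\label{eq:basic}
S\le2\sum_t\omega_tD_t\eta_t+2\sum_t\omega_tD_t\big(f_P(X_t)-g_t^\circ\big)
\le2\sum_t\omega_tD_t\eta_t+\frac S4+16\alpha^2\Omega_k .
\end{equation}
On $\cT_u$, \eqref{eq:e} and $\alpha\le u$ give $|e_t|\le3u$. Hence $\eta_t^2\le2z_t+18u^2\le2z_t+9\nu$. By \eqref{eq:cal1},
\[
\sum_t\omega_tD_t^2\eta_t^2\le15\nu S+48\nu^2\ell .
\]
Then \eqref{eq:ville} gives $2\sum_t\omega_tD_t\eta_t\le S/4+241\nu\ell$, and \eqref{eq:basic} gives $S\le482\nu\ell+32\alpha^2\Omega_k$. Finally,
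\[
\|f_{P^\circ}-\hat g^k\|_k^2\le2S+2\alpha^2\Omega_k\le964\,\nu\ell+66\,\alpha^2\Omega_k\le\beta_k .\qedhere
\]
\end{proof}

\subsection{Regret of Algorithm~\ref{alg}}
The next lemma is the counting argument of \citet{rvr}, with weights added.

\begin{lemma}\label{lem:eluder}
Let $x_1,\dots,x_n\in\cX$, $\omega_1,\dots,\omega_n\ge0$ and $u,b>0$. Suppose that for every $t$ there are $f,f'\in\cF$ with $(f-f')(x_t)>u$ and $\sum_{s\le t}\omega_s(f-f')^2(x_s)\le b$. Then $\sum_t\omega_t\le\dimE(\cF,u)\,b/u^2$.
\end{lemma}
\begin{proof}
First let all weights equal one. Place the points in order into bins $1,2,\dots$. Each point goes into the first bin that is empty or of whose contents it is $u$-independent. Every bin is then a $u$-independent sequence, so it holds at most $\dimE(\cF,u)$ points.

Suppose $x_t$ goes into bin $i$, and let $f,f'$ be its pair. The sum of $(f-f')^2$ over each earlier bin exceeds $u^2$, and so does $(f-f')^2(x_t)$. Hence $iu^2<b$, and at most $b/u^2$ bins are used.

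For general weights, replace $x_t$ by $\lfloor j\omega_t\rfloor$ copies and $b$ by $jb$. Divide the resulting bound by $j$ and let $j\to\infty$.
\end{proof}

Put $W=\sum_kW_k$ and $Z=\sum_kZ_k$.

\begin{lemma}\label{lem:width}
On the event of Lemma~\ref{lem:conf}, the following holds for every $\epsilon>0$. With $d=\dimE(\cF,\epsilon)$ and $\bar\epsilon=\max(\epsilon,23\alpha\sqrt d)$,
\[
W\le2\bar\epsilon\,T+C\big(\sqrt{d\ell\iota Z}+Hd\ell\iota\big).
\]
\end{lemma}
\begin{proof}
Fix $(u,\kappa)$ with $u\ge\bar\epsilon$, and let $t\in\cT_u$ belong to episode $k$. Since $w_t>u$, two models in $B_k$ have predictions $f,f'$ with $(f-f')(X_t)>u$. Consider the sum of $\omega_s(f-f')^2(X_s)$ over $s\in\cT_u$ with $s\le t$. Earlier episodes contribute at most $4\beta_K$, by \eqref{eq:conf} and the triangle inequality. The current episode contributes at most $2uW_k\le4\nu$. By Lemma~\ref{lem:eluder},
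\[
\Omega_K\le\frac{d}{u^2}\big(4004\,\nu\ell+264\,\alpha^2\Omega_K\big).
\]
Since $u^2\ge529\alpha^2d$, the last term contributes at most $\Omega_K/2$. Therefore $u\,\Omega_K\le8008\,\kappa Hd\ell$. Adding \eqref{eq:cal2} gives
\[
u\,|\cT_u|\le8013\,\kappa Hd\ell+\frac3{\kappa H}\sum_{t\in\cT_u}z_t .
\]
A recorded step with $w_t>2\bar\epsilon$ lies in a level with $u\ge\bar\epsilon$, and its width is at most $2u$. Summing over the levels, we get for every $\kappa\in\cK$ that
\[
W\le2\bar\epsilon\,T+C\kappa Hd\ell\iota+\frac{6Z}{\kappa H}.
\]
Take for $\kappa$ the least power of two that is at least $\max\big(1,\sqrt{Z/(H^2d\ell\iota)}\big)$. It lies in $\cK$ because $Z\le H^2T$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Since $W_k\in[0,2H]$ and $e^{-x}\le1-x/2$ on $[0,1]$, we have
\[
\E_k\exp\big(-W_k/(2H)\big)\le\exp\big(-\E_kW_k/(4H)\big).
\]
This inequality and Lemma~\ref{lem:episode}(iii) each define an exponential supermartingale. By Markov's inequality and $\ell\ge\log(4/\delta)$, each of the following holds with probability at least $1-\delta/4$:
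\[
\sum_k\E_kW_k\le2W+4H\ell,\qquad
\sum_k\one\{P^\circ\in B_k\}\,(Z_k-2\,\E_kZ_k)\le58H^2\ell .
\]
Assume both, together with the event of Lemma~\ref{lem:conf}. Put $\Gamma=\sum_k\E_k\Gamma_k$. Using Lemma~\ref{lem:episode}(ii),
\[
\Gamma\le4W+8H\ell+\alpha T,\qquad Z\le4\sV_K+22H\Gamma+58H^2\ell .
\]
Combining these with Lemma~\ref{lem:width} gives
\[
\Gamma\le C\Big(\bar\epsilon\,T+\sqrt{d\ell\iota\,\sV_K}+Hd\ell\iota\Big)+C\sqrt{Hd\ell\iota\,\Gamma}.
\]
The last term is at most $\Gamma/2+C^2Hd\ell\iota/2$, so it can be absorbed. By Lemma~\ref{lem:episode}(i), $R_K\le2\Gamma$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:lin}}
\begin{proof}
Put $\rho=\max(\rho_n,1/T)$. Since $R_K\le T$, we may assume that $\rho\le1$ and $n\le\sqrt K$. Take $\epsilon=8\rho$ and $\alpha=\rho/\sqrt n$. By \eqref{eq:worst}, it suffices to show that $\dimE(\cF,\epsilon)$ and $\log\cN_T(\cF,\alpha)$ are both $\tilde O(n)$.

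Let $x_1,\dots,x_j$ be $u$-independent with $u\ge8\rho$. Put $\Sigma_t=(u^2/4)I+\sum_{s<t}\phi(x_s)\phi(x_s)^\top$. For $t\ge2$, some $\Delta\in\Theta-\Theta$ satisfies $\|\Delta\|_{\Sigma_t}^2\le2u^2$ and $\ip{\Delta,\phi(x_t)}>u$. Hence $\|\phi(x_t)\|^2_{\Sigma_t^{-1}}>1/2$. Therefore
\[
(j-1)\log\tfrac32\le\log\det\Big(I+\frac4{u^2}\sum_{t\le j}\phi(x_t)\phi(x_t)^\top\Big)
\le n\log\Big(1+\frac{4jH^2}{u^2}\Big)+\frac{4j\rho^2}{u^2}.
\]
The second step uses Hadamard's inequality, and $\log(1+x)\le x$ for the coordinates beyond $n$. The last term is at most $j/16$, so $j=\tilde O(n)$.

For the cover, approximate the first $n$ coordinates of $\theta$ by a point of an $\alpha/(2H)$-net of the unit ball of $\R^n$. Such a net exists with at most $(1+4H/\alpha)^n$ points. Let $\theta'$ and $\psi_t$ be the remaining coordinates of $\theta$ and $\phi(x_t)$. Start from $y=0$. At time $t$, as long as $|\ip{\theta'-y,\psi_t}|>\alpha/2$, add $\pm\alpha\psi_t/(2\rho^2)$ to $y$, using the sign of this inner product. Then predict $\ip{y,\psi_t}$ for the remaining part.

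Each update lowers $\|\theta'-y\|_2^2$ by at least $\alpha^2/(4\rho^2)=1/(4n)$, so there are at most $4n$ updates. Given their times and signs, the prediction at time $t$ is a function of $x_1,\dots,x_t$ alone. Hence $\cN_T(\cF,\alpha)\le(1+4H/\alpha)^n(2T+1)^{4n}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
In the hard family, one action $j$ is better than the others by about $\epsilon$. Every transition probability also carries a small perturbation on a grid, whose parity is a bit of a codeword for $j$. We construct the perturbations, bound the complexity of the family, and then show that the parities are statistically invisible. Throughout,
\[
A=6T,\qquad b=16+\lceil\log_2T\rceil,\qquad J=(2T)^{3b}.
\]

\subsection{Two random tables}
Consider a table with $R$ rows and at most $R$ columns, and put $n_0=\lceil32\log R\rceil$. Call the table \emph{separating} if the following holds. For any $n_0^2$ distinct unordered pairs of rows and any $n\ge n_0$ distinct columns, the two rows of some pair differ in more than $n/4$ of these columns.

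Let $\zeta:[A]\to[0,1]$ be a random function such that the variables $b\,\zeta(a)$ are independent and Binomial$(b,1/2)$.

\begin{lemma}\label{lem:tables}
There are a table $\Phi_j(a)\in\{0,1\}$ with rows $j\in[A]$ and a table $\Psi_{j,i}(a)\in\{0,\dots,b\}$ with rows $(j,i)\in[A]\times[J]$, both with columns $a\in[A]$, such that:
\begin{enumerate}
\item[(i)] $\Psi_{j,i}(a)\equiv\Phi_j(a)\pmod 2$ for all $j,i,a$;
\item[(ii)] both tables are separating;
\item[(iii)] for all $j$, all $l<b$ and all $a_1,\dots,a_l\in[A]$, not necessarily distinct,
\[
\Big|\frac1J\sum_{i=1}^J\prod_{s=1}^l\frac{\Psi_{j,i}(a_s)}b-\E\prod_{s=1}^l\zeta(a_s)\Big|\le(2T)^{-b}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let the entries of $\Phi$ be independent fair bits. Given $\Phi$, draw the entries of $\Psi$ independently from the Binomial$(b,1/2)$ law conditioned on (i). Each value then has probability at most $2\binom b{\lfloor b/2\rfloor}2^{-b}\le2/\sqrt b\le1/2$.

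(ii) Consider either table, conditioning on $\Phi$ in the case of $\Psi$. View pairs of rows as the edges of a graph. A graph with components of sizes $n_1,n_2,\dots$ has at most $\sum_i\binom{n_i}2\le\big(\sum_i(n_i-1)\big)^2$ edges. So any $n_0^2$ pairs contain a forest with $n_0$ edges.

Fix such a forest and $n\ge n_0$ columns, and reveal the rows from the roots outward. Each of the $n_0n$ comparisons between a row and its parent is a disagreement with conditional probability at least $1/2$. By Hoeffding's inequality, the probability of at most $n_0n/4$ disagreements is at most $e^{-n_0n/8}\le R^{-4n}$. There are at most $R^{2n_0+n}\le R^{3n}$ choices of the forest and the columns. So the table fails to be separating with probability at most $\sum_{n\ge n_0}R^{-n}<1/4$.

(iii) For $l<b$ we have $\sum_{x=0}^b(-1)^x\binom bxx^l=0$. Hence conditioning a Binomial$(b,1/2)$ variable on its parity does not change its moments of order below $b$. Given $\Phi$, the $J$ products in (iii) are thus independent variables in $[0,1]$ with mean $\E\prod_s\zeta(a_s)$. By Hoeffding's inequality and a union bound, (iii) fails with probability at most $2A^{b+1}\exp(-2(2T)^b)<1/4$.

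The three failure probabilities sum to less than one.
\end{proof}

\begin{lemma}\label{lem:sequence}
In a separating table, consider a sequence whose $t$th term consists of a column $a_t$ and an unordered pair of distinct rows. Let $n_1,n_2$ be positive integers. Suppose that every column and every pair occurs at most $n_1$ times. Suppose also that the two rows of the $t$th pair differ at $a_s$ for at most $n_2$ indices $s<t$. Then the sequence has fewer than $n_1(4n_2+n_0+n_0^2)$ terms.
\end{lemma}
\begin{proof}
Otherwise, the first $n_1(4n_2+n_0)$ terms contain at least $4n_2+n_0$ distinct columns, and the next $n_1n_0^2$ terms contain at least $n_0^2$ distinct pairs. One of these pairs differs in more than $n_2$ of those columns, which is a contradiction.
\end{proof}

\subsection{The model family}
The actions are $\cA=[A]$. The states are $s_\circ$, an absorbing goal $s_\star$, and $m$ \emph{contexts} $c\in[m]$. The reward is one at $s_\star$ and zero elsewhere. From $s_\circ$, every action leads to a uniformly random context.

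Models are indexed by $\theta=(j,i_1,\dots,i_m)\in[A]\times[J]^m$. Put
\[
\mu_\theta(c,a)=\epsilon\,\one\{a=j\}+\frac\gamma b\,\Psi_{j,i_c}(a).
\]
Under $P_\theta$, action $a$ in context $c$ leads to $s_\star$ with probability $(1+\mu_\theta(c,a))/(8H)$. Otherwise it leads to a uniformly random context.

Since $\mu_\theta\le3/2$, under any policy the goal is reached within $H$ steps from any other state with probability less than $1/3$. For $v\in\cV$ put
\[
\sigma(v)=\frac1{8H}\Big(v(s_\star)-\frac1m\sum_{c}v(c)\Big).
\]
If $v=V^*_{P_\theta,h}$, then $v(s_\star)=H-h+1$ and $0\le v(c)\le(H-h+1)/3$. Thus $\sigma(v)=0$ for $h=H+1$, and in general
\begin{equation}\label{eq:sigma}
\frac{H-h+1}{12H}\le\sigma(v)\le\frac18 .
\end{equation}
All models make the same predictions at $s_\circ$ and at $s_\star$. At a context,
\begin{equation}\label{eq:diff}
(f_{P_\theta}-f_{P_{\theta'}})(c,a,v)=\sigma(v)\,(\mu_\theta-\mu_{\theta'})(c,a).
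\end{equation}

\subsection{Complexity of the family: parts (a), (b) and (c)}
By \eqref{eq:diff}, any two functions in $\cF$ differ by at most $(\epsilon+\gamma)/8<\epsilon$. This proves (a). Two models with the same $j$ differ by at most $\gamma/8$, so $\cN_\infty(\cF,u)\le A$ for $u\ge\gamma$. For every $u$,
\[
\log\cN_\infty(\cF,u)\le\log A+m\log J\le Cm\log^2T .
\]

It remains to bound the eluder dimension. Take a $u'$-independent sequence with $u'\ge u$, and discard its first term. Every remaining term has the form $(c_t,a_t,v_t)$ with $\sigma(v_t)>0$. Let $\theta_t,\theta'_t$ witness its independence, let $j_t,j'_t$ be their first coordinates, and put $\Delta_t=\mu_{\theta_t}-\mu_{\theta'_t}$.

By \eqref{eq:sigma}, the sequence splits into $O(\log H)$ subsequences, within each of which $\sigma(v_t)$ varies by a factor of at most two. Within one of them, independence and \eqref{eq:diff} give
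\begin{equation}\label{eq:slack}
\sum_{s<t}\Delta_t(c_s,a_s)^2<4\,\Delta_t(c_t,a_t)^2 .
\end{equation}
This inequality persists when further terms are deleted. Call a term \emph{large} if $j_t\ne j'_t$ and $a_t\in\{j_t,j'_t\}$, and \emph{small} otherwise. We count the two kinds separately, using the following fact:
\begin{equation}\label{eq:gap}
\Psi_{j,i_c}(a)\ne\Psi_{j',i'_c}(a)\quad\Longrightarrow\quad|(\mu_\theta-\mu_{\theta'})(c,a)|\ge\gamma/b .
\end{equation}
Indeed, if the two indicator terms cancel, this is immediate. If they do not, the difference is at least $\epsilon-\gamma\ge\gamma$.

\paragraph{Large terms.}
For a large term, $\epsilon/2\le|\Delta_t(c,a_t)|\le3\epsilon/2$ in every context $c$. So the right side of \eqref{eq:slack} is at most $9\epsilon^2$. Among the large terms, each action therefore occurs at most $36$ times. Since $a_t\in\{j_t,j'_t\}$, each pair $\{j_t,j_t'\}$ occurs at most $72$ times.

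If $\Phi_{j_t}(a_s)\ne\Phi_{j'_t}(a_s)$, the corresponding entries of $\Psi$ have different parities, whatever the context. By \eqref{eq:gap} and \eqref{eq:slack}, this happens for at most $9b^2\epsilon^2/\gamma^2$ indices $s<t$. Lemma~\ref{lem:sequence}, applied to $\Phi$ with $n_0=O(\log T)$, bounds the number of large terms by $C(\epsilon/\gamma)^2\log^2T$.

\paragraph{Small terms.}
For a small term, $0<|\Delta_t(c_t,a_t)|\le\gamma$. This forces $u'<\gamma$, so there are no small terms when $u\ge\gamma$.

In general, keep only the small terms with a fixed context $c$. In this context, $\theta_t$ and $\theta_t'$ select two rows of $\Psi$, and these rows differ at $a_t$. By \eqref{eq:gap} and \eqref{eq:slack}, they differ at $a_s$ for fewer than $4b^2$ indices $s<t$. Every earlier occurrence of the same column is such an index, and so is every earlier occurrence of the same pair of rows. Hence Lemma~\ref{lem:sequence} applies to $\Psi$ with $n_1=n_2=4b^2$ and $n_0=O(\log^2T)$. It gives at most $C\log^6T$ small terms per context.

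Summing over the $m$ contexts and the $O(\log H)$ subsequences proves (b) and (c).

\subsection{Regret on the family: part (d)}
Fix an algorithm, possibly randomized. Given functions $\psi_1,\dots,\psi_m:[A]\to[0,1]$, consider the auxiliary MDP in which $\mu_\theta(c,a)$ is replaced by $\gamma\psi_c(a)$. We define two laws for the whole history of $T$ steps. Under $\Q_j$, the $\psi_c$ are first drawn independently and uniformly from the list $\Psi_{j,1}/b,\dots,\Psi_{j,J}/b$. Under $\Q$, they are independent copies of $\zeta$.

\begin{lemma}\label{lem:tv}
For every $j$, the total variation distance between $\Q_j$ and $\Q$ is at most $1/6$.
\end{lemma}
\begin{proof}
We change the law of the $\psi_c$ one context at a time. By convexity, it suffices to bound the effect of one change when the functions of all other contexts are fixed. Fix $c$ and these functions, and let $\Q^0$ be the law of the history when $\psi_c=0$.

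Let $(s_t,a_t)$ be the state and action of step $t$, and let $y_t$ indicate that this step leads to $s_\star$. Put $p_0=1/(8H)$ and
\[
\chi_t=\gamma\,\one\{s_t=c\}\,\frac{y_t-p_0}{1-p_0}\in[-1,1].
\]
When $\psi_c=\psi$, the likelihood ratio with respect to $\Q^0$ is
\[
\prod_{t=1}^T\big(1+\chi_t\psi(a_t)\big)=\sum_{l=0}^TS_{l,T}(\psi),
\qquad
S_{l,t}(\psi)=\sum_{I\subset[t],\,|I|=l}\ \prod_{s\in I}\chi_s\psi(a_s).
\]

\emph{Degrees $l<b$.} On every history, Lemma~\ref{lem:tables}(iii) shows that the averages of $S_{l,T}(\psi)$ under the two laws of $\psi$ differ by at most $T^l(2T)^{-b}$. The sum over $l<b$ is at most $2^{-b}$.

\emph{Degrees $l\ge b$.} Fix $\psi$ and work under $\Q^0$. Let $\mathcal H_t$ contain the history up to and including $(s_t,a_t,y_t)$, but not the identity of the next context. Given $\mathcal H_{t-1}$, the probability that $s_t=c$ is at most $1/m$. So $\chi_t\psi(a_t)$ has conditional mean zero, and its conditional second moment is at most
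\[
\frac{\gamma^2p_0}{m(1-p_0)}\le\frac{\gamma^2}{7Hm}\le\frac1{7T},
\]
where we used $m\ge K\gamma^2$. Since $S_{l,t}=S_{l,t-1}+\chi_t\psi(a_t)S_{l-1,t-1}$, it follows that
\[
\E S_{l,t}^2\le\E S_{l,t-1}^2+\frac1{7T}\,\E S_{l-1,t-1}^2 .
\]
By induction, $\E S_{l,T}^2\le\binom Tl(7T)^{-l}\le4^{-l}$. Hence $\sum_{l\ge b}\E|S_{l,T}(\psi)|\le2^{1-b}$ for every $\psi$.

The two averaged likelihood ratios are therefore within $2^{-b}+2\cdot2^{1-b}=5\cdot2^{-b}$ of each other in $L^1(\Q^0)$. There are $m\le T$ contexts, and $5T2^{-b}<1/6$.
\end{proof}

The algorithm plays at most $T$ of the $6T$ actions. So under $\Q$, some action $j$ is played with probability at most $1/6$. By Lemma~\ref{lem:tv}, under $\Q_j$ this action is never played with probability at least $2/3$.

Adding the term $\epsilon\,\one\{a=j\}$ does not change the probability of any history in which $j$ is never played. Hence there is a $\theta=(j,i_1,\dots,i_m)$ such that, under $P=P_\theta$, action $j$ is never played with probability at least $2/3$.

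For $2\le h\le H$, the state $s_h^k$ is a context with probability at least $2/3$. So with probability at least $1/3$, it is a context and $a_h^k\ne j$. In that case, comparison with action $j$ and \eqref{eq:sigma} show that the optimality gap
\[
V^*_{P,h}(s_h^k)-r(s_h^k,a_h^k)-f_P(s_h^k,a_h^k,V^*_{P,h+1})
\]
is at least $\sigma(V^*_{P,h+1})(\epsilon-\gamma)\ge\epsilon(H-h)/(24H)$. The expected regret is the expected sum of all these nonnegative gaps. Therefore, for $H\ge3$,
\[
\E R_K\ge\frac K3\cdot\frac{\epsilon}{24H}\cdot\frac{(H-1)(H-2)}2\ge\frac{\epsilon T}{648}.
\]
This proves (d). \qed

\section{Proof of Theorem~\ref{thm:minimax}}
The following lemma explains why $\se$ may be replaced by $\min(\sd,\se)$.

\begin{lemma}\label{lem:entropy}
If $d=\dimE(\cF,\alpha)<\infty$, then $\cN_\infty(\cF,\alpha)\le\lceil H\sqrt d/\alpha\rceil^d$.
\end{lemma}
\begin{proof}
Take an $\alpha$-independent sequence $x_1,\dots,x_n$ that cannot be extended, so that $n\le d$. If two functions of $\cF$ are within Euclidean distance $\alpha$ on these points, then they differ by at most $\alpha$ everywhere. Cut $[0,H]^n$ into $\lceil H\sqrt n/\alpha\rceil^n$ cubes of diameter at most $\alpha$. For each cube that contains a vector $(f(x_1),\dots,f(x_n))$ with $f\in\cF$, pick one such $f$.
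\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The set that defines $\epsilon_K$ contains $K^{-1/2}$, so it is not empty.

\emph{Upper bound.} If $\epsilon_K\ge1/2$, use $R_K\le T$. Otherwise put $\epsilon=2\epsilon_K$ and $\alpha=\epsilon/\sqrt{\sd(\epsilon)}$. Then
\[
\sd(\epsilon)\,\bar\se(\alpha)<K\epsilon^2 .
\]
In particular, $K^{-1/2}\le\alpha\le1$ and $\bar\se(\alpha)\le K$.

For an admissible problem, $\log\cN_\infty(\cF,\alpha)\le CL\,\bar\se(\alpha)\log T$. This is immediate if $\bar\se(\alpha)=\se(\alpha)$, and it follows from Lemma~\ref{lem:entropy} otherwise. Also $d=\dimE(\cF,\epsilon)\le L\,\sd(\epsilon)$. Run Algorithm~\ref{alg} with $\delta=1/T$. Then
\[
d\ell\iota\le CL^2K\epsilon^2\log^2T,\qquad \alpha\sqrt d\le\epsilon\sqrt L .
\]
Now \eqref{eq:worst} gives $\E R_K\le CL\,\epsilon T\log T+1\le C\epsilon_KT\log^8T$.

\emph{Lower bound.} Let $\epsilon$ belong to the set that defines $\epsilon_K$. Apply Theorem~\ref{thm:lower} with $\gamma=\epsilon/(2\sqrt{\sd(\epsilon)})$. Then
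\[
(\epsilon/\gamma)^2=4\,\sd(\epsilon),\qquad m=\lceil K\gamma^2\rceil\le2\,\bar\se(2\gamma).
\]
We check that the resulting problem is admissible when $C_0$ is large enough. For $u\ge\epsilon$, use (a). For $\gamma\le u<\epsilon$, use (b) and $\sd(\epsilon)\le\sd(u)$. For $u<\gamma$, use (c), $\sd(\epsilon)\le\sd(u)$ and $m\le2\min(\sd(u),\se(u))$. By (d), $R^*_K(\sd,\se)\ge\epsilon T/648$. Take the supremum over $\epsilon$.

\emph{Polynomial growth.} Put $q'=\min(p,q)$. For $\epsilon\le1$, the condition that defines $\epsilon_K$ reads $K\epsilon^2\le\epsilon^{-p}\epsilon^{-q'(1+p/2)}$. This is equivalent to $\epsilon\le K^{-2/((2+p)(2+q'))}$.
\end{proof}

\end{document}
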